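# Individual Security for Non-Uniform Messages of Unknown Distribution: Seed, Rate and Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the source distribution is known, individually secure codes for non-uniform messages reach the entropy rate with a sub-linear seed and negligible leakage. We ask what remains when it is unknown. We study $\ell$ independent $n$-bit Bernoulli$(p)$ messages, with $p$ anywhere in a fixed closed subinterval of $(0,1/2)$. They are sent over $\ell$ links of variable length, and any $k$ messages must be hidden from any $w=\ell-k$ links. First, we show that a leakage of $o(1/n)$ nats forces a linear seed and the rate of the least compressible source, and we find the optimal seed rate. Second, for $k\le w$ and a seed known only to the encoder, we find the sharp leakage threshold at which the seed rate starts to drop. Under the same two assumptions and for leakage $1/n\ll\varepsilon\ll1$, we determine the whole asymptotic trade-off between seed and redundancy. Both are of order $\sqrt{n/\varepsilon}$, and the extreme constants are given by $\pi$ and by the first zero of the Airy function. Third, a worst-case variational leakage $n^{-1/2}\ll\tau\ll1$ costs a seed of $\Theta(\sqrt n/\tau)$ bits if $k<w$, and a linear seed if $k\ge w$. Finally, we give rate bounds that no encryption can circumvent.

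## I. Introduction

Alice holds $\ell$ compressible messages and sends them to Bob over $\ell$ noiseless links. An information-theoretic eavesdropper, IT-Eve, reads $w$ of the links. A computationally bounded one, Crypto-Eve, reads them all. Individual security asks that Eve learn almost nothing about any small group of messages. The other messages then do the work of a key, so secrecy costs no rate. The idea goes back to Carleial and Hellman [2], and it underlies the hybrid post-quantum cryptosystem HUNCC [3].

These schemes need uniform messages. Tarnopolsky and Cohen [1] removed that requirement with NU-HUNCC. It compresses each message to an almost uniform string with the seeded polar encoder of Chou et al. [4], and then mixes the strings. The rate is asymptotically optimal, the seed has about $n^{0.73}$ bits per message, and the leakage is negligible. However, the encoder is designed for one known distribution.

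For an unknown distribution, the closest work is by Chou, Bloch and Yener [5]. They obtain almost uniform output at a fixed length, using a seed proportional to $n$ times the uncertainty in the entropy. They also obtain it with a seed of $n^{1/2+\beta}$ bits, for any $\beta>0$, if the output length follows an estimate of the entropy. This suggests that NU-HUNCC could adapt to the source almost for free. But that output is uniform only given its length, and the length depends on the messages. Other universal constructions do not track the entropy. The precoder of [6] has a fixed length and needs an entropy margin, and the cipher of [7] works at a preset rate with a key of linear length.

Hiding a length by random padding has been studied in cryptography [8]–[10]. In particular, Tezcan and Vaudenay [8] showed that the advantage against a single plaintext decays only inversely with the padding. Those bounds do not settle our problem. Here the other messages are random and hidden, so they might mask the length, as they mask the content. Also, a bound on padding says nothing about the seed that an arbitrary code needs. We therefore ask:

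*Can an individually secure code adapt to an unknown source while keeping a sub-linear seed and negligible leakage? If not, what is the price of adapting?*

### A. Main Contributions

The results concern binary memoryless sources with a parameter in an interval, and $k+w=\ell$.

1) The answer to the first question is no. If the leakage is $o(1/n)$, then no code beats a fixed-length code to first order, in seed or in rate. For a private seed and $k\le w$, the seed rate starts to drop exactly at leakage $\kappa/n$, with $\kappa$ explicit (Theorem 1).

2) For a private seed, $k\le w$ and leakage $1/n\ll\varepsilon\ll1$, we find the exact asymptotic region of seed and redundancy. An explicit code attains it. For a shared seed or $k>w$, we find the seed up to a constant factor (Theorem 2).

3) Under the worst-case variational criterion of [1], a sub-linear seed with vanishing leakage is possible exactly when $k<w$. For $n^{-1/2}\ll\tau\ll1$ the optimal seed is then $\Theta(\sqrt n/\tau)$ (Theorem 3).

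4) The rate penalties can be derived from the total transmitted length alone. They therefore apply against Crypto-Eve, whatever encryption is used (Theorem 4).

Secs. II and III give the model and the definitions, and Sec. IV collects the tools. Sec. V describes the code, Sec. VI states the results, and Sec. VII evaluates them. The proofs are in Secs. VIII–X, and Sec. XI concludes.

## II. System Model

Fix integers $k,w\ge1$, put $\ell=k+w$, and fix $\mathcal P=[p_-,p_+]$ with $0<p_-<p_+<1/2$. The messages are $V=(V_1,\dots,V_\ell)$, with $V_i\in\{0,1\}^n$. All $\ell n$ bits are independent Bernoulli$(p)$ for some $p\in\mathcal P$. Let $T_i$ be the Hamming weight of $V_i$, and let $T=\sum_iT_i$.

The seed $R$ is uniform on $\{0,1\}^d$ and independent of $V$. It is the only randomness of the encoder, which maps $(V,R)$ to binary strings $X=(X_1,\dots,X_\ell)$ of arbitrary lengths. The total length is $N=\sum_i|X_i|$. The seed is *private* if Bob decodes from $X$, and *shared* if he decodes from $(X,R)$. A seed that reaches Bob over the links is thus private. Neither the encoder nor the decoder depends on $p$.

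A *code* is a sequence of such encoders and decoders, indexed by $n$. It is *reliable* if its error probability tends to zero uniformly on $\mathcal P$.

Let $h$ be the binary entropy function in bits, and let $\log=\log_2$. The *redundancy* is
$$\rho=\max_{p\in\mathcal P}\ \mathbb E_p\big(N-\ell nh(p)\big)^+ .$$
The positive part prevents a code from gaining credit by discarding messages on its error event. We also use
$$h_\pm=h(p_\pm),\qquad \Delta=h_+-h_-,\qquad \Lambda=\int_{p_-}^{p_+}\frac{dp}{\sqrt{p(1-p)}},$$
$$\sigma(p)^2=p(1-p)h'(p)^2,\qquad \sigma=\max_{p\in\mathcal P}\sigma(p).$$
Here $\sigma(p)^2$ is the varentropy of the source. All asymptotic statements are for $n\to\infty$ and are uniform in $p\in\mathcal P$.

## III. Security Definitions

Throughout, $K$ is a set of $k$ messages and $W$ is a set of $w$ links. Eve knows $p$ and the code, but not $R$.

### A. Security against IT-Eve

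IT-Eve observes $X_W=(X_i)_{i\in W}$, including the lengths of these strings.

**Definition 1.** The *leakage*, in nats, and the *worst-case leakage* of a code are
$$\varepsilon=\max_{p,K,W}I_p(V_K;X_W),\qquad \tau=\max_{p,K,W,v_K}\mathrm{TV}\big(P_{X_W|V_K=v_K},P_{X_W}\big),$$
where TV is half the $L^1$ distance and the laws are taken under $p$.

These are the criteria of [1, Theorem 3] and [1, Definition 1], required for every $p\in\mathcal P$.

### B. Security against Crypto-Eve

Crypto-Eve observes every link, so she knows $N$. We use nothing else about her. The keys and coins of any encryption scheme can be included in a shared seed, so a hybrid cryptosystem is a code in the sense of Sec. II.

## IV. Background

### A. Coding Tools

We use three standard tools.

- Enumerative coding [11] ranks a binary string among the strings of its weight.
- Over a field with at least $2m$ elements there is an $m\times m$ Cauchy matrix, and all its square submatrices are invertible.
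- Shamir's scheme [12] uses $w$ random symbols to split a symbol into $\ell$ shares. Any $w$ shares are uniform, whatever the secret is, and any $w+1$ determine it.

We also use the continuity of entropy. Two laws on $M$ points at TV distance at most $\delta\le1/2$ have entropies within $\delta\ln M+h(\delta)$ nats.

### B. Minimum Fisher Information

For a real random variable $U$, let
$$J(U)=\sup_{\varphi\in C_c^1(\mathbb R)}\mathbb E\big[2\varphi'(U)-\varphi(U)^2\big].\tag{1}$$
This is finite exactly when $U$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$. In that case $J(U)=\int f'^2/f=4\int\psi'^2$, where $\psi=\sqrt f$ [13, Theorem 4.2]. By (1), $J$ is lower semicontinuous under convergence in distribution. For $a,\mu\in(0,\infty]$ define
$$J^*(a,\mu)=\inf\{J(U):\ 0\le U\le a,\ \mathbb EU\le\mu\}.$$

Let $-\alpha=-2.3381\ldots$ be the first zero of the Airy function Ai. Then
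$$J^*(a,\infty)=\frac{4\pi^2}{a^2},\qquad J^*(\infty,\mu)=\frac{16\alpha^3}{27\mu^2}.\tag{2}$$
The first formula is Wirtinger's inequality, with equality only for $\psi\propto\sin(\pi x/a)$.

For the second, the Dirichlet operator $-\partial_x^2+\lambda^3x$ on $(0,\infty)$ has lowest eigenvalue $\alpha\lambda^2$. Hence $J(U)/4\ge\alpha\lambda^2-\lambda^3\mu$, and we take $\lambda=2\alpha/(3\mu)$. Equality holds for the ground state $\psi\propto\mathrm{Ai}(\lambda x-\alpha)$, for which $\mathbb EU=2\alpha/(3\lambda)=\mu$.

These extremal densities are known. Noise of minimum Fisher information, including squared-cosine and Airy noise, has been used for privacy [14], [15]. The one-sided Airy constant appears in quantum phase estimation [16].

## V. An Adaptive Individually Secure Code

Let $b=\lceil\sqrt n\rceil$ and $\mathbb F=\mathrm{GF}(2^b)$. A *symbol* is an element of $\mathbb F$. Put
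$$m(t)=\Big\lceil \tfrac1b\log\tbinom nt\Big\rceil+1,\qquad\text{so that}\qquad b\,m(t)=nh(t/n)+O(\sqrt n).$$

The code is driven by a *length rule*, which sees only the weights $T_1,\dots,T_\ell$ and $b$ seed bits, called the dither. The rule chooses an integer $\nu=O(\sqrt n)$. It may *abort*, in which case all links are empty. Otherwise it either *keeps* or *erases* each message. A kept message gets $m_i=m(T_i)$, which must not exceed $\nu$. An erased message gets $m_i=\nu$. The rules themselves are given in Sec. VIII.

Encoding has three steps, which use disjoint parts of the seed.

*Source coding.* For a kept message let $C_i=\binom n{T_i}$, and let $j_i\in\{0,\dots,C_i-1\}$ be its rank. Let $G_i=\lfloor2^{bm_i}/C_i\rfloor$, which lies in $[2^b,2^{2b}]$. Reduce a $3b$-bit seed integer modulo $G_i$ to get $r_i$. Write $M_i=j_i+C_ir_i$ as $m_i$ symbols. For an erased message, $M_i$ consists of $m_i$ zeros.

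*Mixing.* Draw a pad of
$$D=w\nu-(\text{sum of the $w$ smallest }m_i)$$
seed symbols. The vector $(M_1,\dots,M_\ell,\text{pad})$ has length $w\nu$ plus the sum of the $k$ largest $m_i$, which is at most $\ell\nu$. Extend it with zeros, multiply it by an $\ell\nu\times\ell\nu$ Cauchy matrix, and give $\nu$ output symbols to each link.

*Header.* For large $n$, the weights and the erasure pattern fit in one symbol. Share this symbol by Shamir's scheme and add one share to each link.

Each link carries $b(\nu+1)$ bits. The seed length is
$$d=b\max D+O(\sqrt n),\tag{3}$$
where the maximum is over the outcomes that do not abort.

**Lemma 1.** Suppose the rule does not abort.

1) If no message is erased, Bob recovers $V$ from $X$ alone.

2) Condition on the weights, the dither and $V_K$. If no message outside $K$ is erased, then $X_W$ is within TV distance $w2^{1-b}$ of the uniform law on $\mathbb F^{w(\nu+1)}$.

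*Proof:* Bob reads $\nu$ from the lengths, reconstructs the header, inverts the matrix, and computes $j_i=M_i\bmod C_i$.

Under the conditioning in 2), the ranks $j_i$, $i\notin K$, are independent and uniform. Each $r_i$ is within $2^{-b}$ of uniform, and $C_iG_i\ge(1-2^{-b})2^{bm_i}$. So, at a cost of $w2^{1-b}$, we may take the $M_i$, $i\notin K$, to be independent and uniform. Together with the pad they supply at least $w\nu$ uniform symbols. The corresponding rows of the Cauchy matrix, restricted to Eve's $w\nu$ columns, have rank $w\nu$. Her part of the output is therefore uniform. Her $w$ header shares are uniform and independent of it. ∎

## VI. Main Analytical Results

We begin with very small leakage. Put
$$\kappa=\frac{k\pi^2}{2\ell^2\Lambda^2}.$$

**Theorem 1.**

1) Every reliable code with $n\varepsilon\to0$, even with a shared seed, satisfies
$$d\ge w\Delta n-o(n),\qquad \min_{p\in\mathcal P}\mathbb E_pN\ge\ell h_+n-o(n).\tag{4}$$
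A reliable fixed-length code with a private seed attains both bounds with $\varepsilon,\tau\le e^{-\Omega(\sqrt n)}$.

2) Let $k\le w$ and let the seed be private. Every reliable code with $\limsup n\varepsilon<\kappa$ has $d\ge w\Delta n-o(n)$. For each $\kappa'>\kappa$ there is a reliable code with $\limsup n\varepsilon\le\kappa'$ and $\limsup d/n<w\Delta$.

*Proof:* See Secs. VIII-A, VIII-C and IX-C.

The next theorem gives the price of adapting when the leakage is larger.

**Theorem 2.** Let $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$, and put
$$s=\frac\sigma\ell\sqrt{\frac{kn}{2\varepsilon_n}} .$$
Consider reliable codes with $\varepsilon\le\varepsilon_n$ for all large $n$.

1) Let $k\le w$ and $a,\mu\in(0,\infty]$. There is such a code with a private seed and
$$\limsup\frac d{ws}\le a,\qquad\limsup\frac\rho{\ell s}\le\mu$$
if and only if $J^*(a,\mu)\le1$. The "if" part also holds for $k>w$.

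2) For all $k,w$, and even with a shared seed, every such code has $d\ge(2\pi-o(1))\,ws/\binom\ell w$.

*Proof:* See Secs. VIII-D and IX-D.

**Corollary 1.** For $k\le w$ and a private seed, the least seed and the least redundancy in the setting of Theorem 2 are
$$d_{\min}\sim\sqrt2\,\pi\,\frac w\ell\,\sigma\sqrt{\frac{kn}{\varepsilon_n}},\qquad\rho_{\min}\sim\Big(\frac{2\alpha}3\Big)^{3/2}\sigma\sqrt{\frac{kn}{\varepsilon_n}} .$$
No code attains both.

*Proof:* By (2), the least $a$ is $2\pi$ and the least $\mu$ is $4(\alpha/3)^{3/2}\approx2.752$. For $a=2\pi$ the infimum defining $J^*$ is attained, by compactness and lower semicontinuity. The only law on $[0,2\pi]$ with $J\le1$ is the squared sine, whose mean is $\pi>2.752$. ∎

Under the worst-case criterion, a second obstruction appears.

**Theorem 3.** Let $\tau_n\to0$, and consider reliable codes with $\tau\le\tau_n$ for all large $n$.

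1) If $k\ge w$ or $\tau_n\sqrt n\to0$, then (4) holds, even with a shared seed.

2) If $k<w$ and $\tau_n\sqrt n\to\infty$, then the least seed, private or shared, is $\Theta(\sqrt n/\tau_n)$.

*Proof:* See Secs. VIII-E and IX-E.

The last theorem assumes nothing about the secrecy of the link contents.

**Theorem 4.** Take any $k,w$ and any reliable code, with a shared seed of any length.

1) If $I_p(V_K;N)\le\varepsilon_n$ for all $p$ and $K$, with $\varepsilon_n$ as in Theorem 2, then $\rho\ge\big((2\alpha/3)^{3/2}-o(1)\big)\sigma\sqrt{kn/\varepsilon_n}$.

2) Suppose $\min_p\mathbb E_pN\le\ell n(h_+-\gamma)$ for a fixed $\gamma>0$ and all large $n$. Then for all large $n$ there are $p\in\mathcal P$, an index $i$ and thresholds $x,t$ such that
$$\mathbb P_p(N>x,\,T_i>t)-\mathbb P_p(N>x)\,\mathbb P_p(T_i>t)=\Omega(1/n).$$

*Proof:* See Sec. X.

In part 2), two comparisons let Crypto-Eve tell the transmitted $V_i$ from an independent copy, with non-negligible advantage. Part 1) also applies to IT-Eve whenever the links have equal lengths.

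### A. Discussion

The converses against IT-Eve rest on two facts that pull in opposite directions.

First, a short seed forces Eve's view to reveal the source entropy. Reliability bounds the information content of her links from below, and secrecy bounds it from above. The two bounds differ by $O(d+\sqrt n)$.

Second, a view that is almost independent of each message can hardly depend on $p$. The reason is that the score of $p$ is a sum of one term per message. So the messages can mask one another's content, but they cannot mask an adaptation to $p$.

The score identity behind the second fact also underlies fingerprinting arguments [17]. Barnes and Özgür [18] proved that Fisher information is bounded by mutual information. Lemma 3 below is a version of their bound for groups of messages, with the asymptotically sharp Bernoulli constant.

## VII. Performance Analysis

Take $\ell=8$, $k=1$ and source entropies from $0.7$ to $0.95$, the range simulated in [1]. Then $\mathcal P\approx[0.189,0.369]$, $\sigma\approx0.822$ and $\kappa\approx0.47$. For a private seed the leading terms are as follows.

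| Leakage | Least seed | Rate penalty |
|---|---|---|
| $\varepsilon=o(1/n)$ | $1.75\,n$ | every source is sent at $0.95$ bits per message bit |
| $1/n\ll\varepsilon\ll1$ | $3.20\sqrt{n/\varepsilon}$ | least redundancy $1.60\sqrt{n/\varepsilon}$ |

A code that keeps the $O(n^{0.7331})$ seed of [1] over this range must have $\varepsilon=\Omega(n^{-0.4662})$ and $\tau=\Omega(n^{-0.2331})$. For a known source, the same seed gives negligible leakage [1].

## VIII. Length Rules against IT-Eve (Direct Parts of Theorems 1–3)

We describe the rules with ideal real-valued randomness. Since $\nu$ takes $O(\sqrt n)$ values, the $b$ dither bits simulate its conditional law within TV distance $e^{-\Omega(\sqrt n)}$, without enlarging its support. This changes the leakages and the expected lengths by $e^{-\Omega(\sqrt n)}$.

### A. Fixed Length

Let $\mathcal T$ be the set of weights $t$ with $t/n\in[p_--n^{-1/4},\,p_++n^{-1/4}]$. Take $\nu=\max_{t\in\mathcal T}m(t)$, and erase message $i$ if $T_i\notin\mathcal T$. Then $N=\ell h_+n+o(n)$, and (3) gives $d\le w\Delta n+o(n)$.

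By Hoeffding's inequality, each message is erased with probability at most $2e^{-2\sqrt n}$. Lemma 1 now gives reliability. It also shows that, given any $v_K$, the law of $X_W$ is within $e^{-\Omega(\sqrt n)}$ of one fixed uniform law. This bounds $\tau$, and continuity of entropy bounds $\varepsilon$.

### B. Leakage of an Adaptive Length

The remaining rules use an estimate $x$ of $p$ and a tolerance $u$ with $\sqrt n\ll u\ll n$. They abort if $x\notin[p_--u/n,\,p_++u/n]$. Message $i$ is an *outlier* if $|T_i-nx|>u$. Since $h$ is Lipschitz near $\mathcal P$, there is a constant $c$ such that, whenever $x$ is in range and $i$ is not an outlier,
$$|b\,m(T_i)-nh(x)|\le cu,\qquad nh_--cu\le nh(x)\le nh_++cu.\tag{5}$$

In Secs. VIII-C and VIII-D we take $x=T/(\ell n)$, and we also abort if there is an outlier. The integer $\nu$ is defined even when the rule aborts. Let $E$ be the indicator of an abort. There is no abort if $|T_i-np|\le u/2$ for all $i$, so
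$$\mathbb P(E=1)\le2\ell e^{-u^2/(2n)}\to0.\tag{6}$$
The code is therefore reliable. By Lemma 1 and continuity of entropy, $I(V_K;X_W\mid\nu,E)=e^{-\Omega(\sqrt n)}$. Hence
$$I(V_K;X_W)\le I(V_K;\nu)+H(E)+e^{-\Omega(\sqrt n)}.\tag{7}$$

**Lemma 2.** Suppose that, given $V$, the variable $Y$ has density $\psi_T^2$ with respect to a fixed measure, where $\psi_T\ge0$ depends only on $T$. Let $T'$ be Binomial$(\ell n-1,p)$. Then
$$I_p(V_K;Y)\le kn\ \mathbb E\int e_p\big(\psi_{T'}(y),\psi_{T'+1}(y)\big)\,dy,$$
where
$$e_p(f,g)=(f-g)^2\min\Big\{1,\ \frac{p(1-p)(f+g)^2}{2\min(f,g)^2}\Big\}.$$
The minimum is read as $1$ when $fg=0$.

*Proof:* The bits are independent. By the chain rule, $I(V_K;Y)$ is at most the sum, over the $kn$ bits of $V_K$, of the information between that bit and $Y$ given all the other bits.

Given the other bits, this information is the integral over $y$ of $\mathbb E[\Phi\ln\Phi]-\mathbb E\Phi\ln\mathbb E\Phi$. Here $\Phi$ equals $f^2=\psi_{T'}(y)^2$ with probability $1-p$, and $g^2=\psi_{T'+1}(y)^2$ with probability $p$. Its variance is $p(1-p)(f^2-g^2)^2$.

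By Taylor's theorem, the integrand is at most $\operatorname{Var}\Phi/(2\min\Phi)$. By $\ln z\le z-1$, it is also at most $\operatorname{Var}\Phi/\mathbb E\Phi$. The latter is at most $(f-g)^2$, because Cauchy–Schwarz gives $p(1-p)(f+g)^2\le\mathbb E\Phi$. ∎

### C. Two Lengths

Let $\phi(x)=2\arcsin\sqrt x$, so that $\phi'(x)=1/\sqrt{x(1-x)}$. Given $\kappa'>\kappa$, choose $p_-<q_-<q_+<p_+$ such that $\Lambda'=\phi(q_+)-\phi(q_-)$ satisfies $k\pi^2/(2\ell^2\Lambda'^2)\le\kappa'$. Let
$$\beta(x)=\frac\pi2\cdot\frac{\phi(x)-\phi(q_-)}{\Lambda'},\quad\text{clipped to }[0,\pi/2].$$
Take $u=n^{3/4}$. With probability $\cos^2\beta(x)$ choose $\nu=\lceil(nh(q_+)+2cu)/b\rceil$. Otherwise choose $\nu=\lceil(nh_++2cu)/b\rceil$.

The first length is used only if $x<q_+$, and the second only if $x>q_-$. By (5) we have $m_i\le\nu$, and (3) gives
$$\limsup d/n\le w\max\{h(q_+)-h_-,\ h_+-h(q_-)\}<w\Delta .$$

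Apply Lemma 2 with $\psi_t=(\cos\beta_t,\sin\beta_t)$, where $\beta_t=\beta(t/(\ell n))$. Except with probability $e^{-\Omega(\sqrt n)}$ we have $|T'/(\ell n)-p|\le n^{-1/4}$, and then
$$\|\psi_{T'+1}-\psi_{T'}\|\le|\beta_{T'+1}-\beta_{T'}|\le\frac{(1+o(1))\,\pi}{2\Lambda'\ell n\sqrt{p(1-p)}} .$$
There are three cases.

- If $T'/(\ell n)$ is within $n^{-3/4}$ of $q_-$ or $q_+$, bound the minimum in $e_p$ by $1$. This case covers $O(n^{1/4})$ values of $T'$, so it has probability $O(n^{-1/4})$.
- Otherwise, if $T'/(\ell n)\notin[q_-,q_+]$, the increment is zero.
- In the remaining case both coordinates of $\psi_{T'}$ are $\Omega(n^{-3/4})$, while their increments are $O(1/n)$. The minimum in $e_p$ is then $(2+o(1))p(1-p)$.

Thus $nI(V_K;\nu)\le k\pi^2/(2\ell^2\Lambda'^2)+o(1)$. By (6) and (7), $\limsup n\varepsilon\le\kappa'$. ∎

### D. Dithered Length

Assume $J^*(a,\mu)\le1$ and fix $\eta>0$. There is a variable $U$ with density $\psi^2$, where $\psi\ge0$ is smooth and compactly supported, such that
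$$0\le U\le(1+\eta)a,\qquad\mathbb EU\le(1+\eta)\mu,\qquad J(U)<1.$$
To construct it, take the square root of a nearly optimal density. Cut it off smoothly far from the origin, convolve it with a narrow bump on the positive half-line, and normalize. These steps increase $J$, the mean and the right endpoint as little as we wish. A dilation by $1+\eta/2$ then divides $J$ by $(1+\eta/2)^2$.

Take $u=\sqrt n\,\varepsilon_n^{-1/4}$, so that $\sqrt n\ll u\ll s\ll n$, and set
$$\nu=\big\lceil(nh(x)+sU+cu)/b\big\rceil .$$
By (5) we have $m_i\le\nu$, and (3) gives $d\le ws((1+\eta)a+o(1))$. Concavity gives $\mathbb E(h(x)-h(p))^+\le h'(p)\,\mathbb E|x-p|=O(n^{-1/2})$. Hence $\rho\le\ell s((1+\eta)\mu+o(1))$.

The length $\nu$ is a function of $Y=nh(x)/s+U$, to which Lemma 2 applies. As $\delta\to0$,
$$\int e_p\big(\psi(y),\psi(y-\delta)\big)\,dy\le(1+o(1))\,\tfrac12\,p(1-p)J(U)\,\delta^2,\tag{8}$$
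uniformly on $\mathcal P$. To see this, divide the integrand by $p(1-p)\delta^2$ and take the supremum over $p$. The result is bounded and has bounded support. It tends to $2\psi'(y)^2$ where $\psi(y)>0$. It tends to $0$ where $\psi(y)=0$, since $\psi'(y)=0$ there. Dominated convergence gives (8).

Raising the total weight from $t$ to $t+1$ shifts $Y$ by
$$\delta_t=\frac ns\Big[h\Big(\frac{t+1}{\ell n}\Big)-h\Big(\frac t{\ell n}\Big)\Big].$$
For all $t$ we have $|\delta_t|=O(s^{-1}\log n)\to0$. Except with probability $e^{-\Omega(\sqrt n)}$, we have $\delta_{T'}=(h'(p)+o(1))/(\ell s)$. Lemma 2 and (8) give
$$I_p(V_K;\nu)\le(1+o(1))\,J(U)\,\frac{kn\,\sigma(p)^2}{2\ell^2s^2}\le(1+o(1))\,J(U)\,\varepsilon_n .$$
By (6), $H(E)=o(\varepsilon_n)$. Since $J(U)<1$, inequality (7) gives $\varepsilon\le\varepsilon_n$ for large $n$. Letting $\eta\to0$ slowly with $n$ completes the proof. ∎

### E. Robust Length

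Let $k<w$. Under the worst-case criterion, $k$ of the messages may be arbitrary. We therefore estimate $p$ by an order statistic, in the spirit of the sample-and-aggregate method [19].

Let $nx$ be the $(k+1)$-st smallest weight, and let $u=\sqrt{n/\tau_n}$. Erase the outliers. With $U$ uniform on $[0,1]$ and $\Gamma=c_1\sqrt n/\tau_n$, set
$$\nu=\big\lceil(nh(x)+\Gamma U+cu)/b\big\rceil .$$
By (3) and (5), $d=O(\sqrt n/\tau_n)$. The code is reliable by the argument for (6).

Fix any $v_K$, and let $\xi=\max_{i\notin K}|T_i-np|$. Both the $k+1$ smallest weights and the $w\ge k+1$ largest weights include one from outside $K$. Hence $|nx-np|\le\xi$.

If $\xi\le u/2$, the rule does not abort and erases nothing outside $K$. This condition fails with probability at most $2we^{-1/(2\tau_n)}=o(\tau_n)$. When it holds, replacing $x$ by $p$ changes the conditional law of $\nu$ by $O(\xi/\Gamma)$ in TV. Moreover, $\mathbb E\xi=O(\sqrt n)$.

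By Lemma 1, the law of $X_W$ given $v_K$ is thus within $O(\tau_n/c_1)+o(\tau_n)$ of a law that does not depend on $v_K$. For a large constant $c_1$ and large $n$ this distance is at most $\tau_n/2$, so $\tau\le\tau_n$. ∎

## IX. Converse (Proofs of Theorems 1–3)

The arguments in this section and the next apply along any subsequence of blocklengths.

### A. Eve's View Changes Slowly with the Source

Let $Z$ be a function of $(V,R)$ that does not depend on $p$. Let $P_p$ be its law, and let $F_Z(p)=\mathbb E_p(\partial_p\ln P_p(Z))^2$. Differentiating the Bernoulli law gives
$$\partial_p\ln P_p(z)=\frac1{p(1-p)}\sum_{i=1}^\ell\mathbb E_p[\,T_i-np\mid Z=z\,].\tag{9}$$

**Lemma 3.** If $I_p(V_K;Z)\le\varepsilon$ for all $K$, then
$$F_Z(p)\le(1+o(1))\,\frac{2\ell^2n\varepsilon}{k\,p(1-p)}+o(1).$$

*Proof:* Let $q_K(z)=\mathbb E[\sum_{i\in K}T_i\mid Z=z]/(kn)$. The sum in (9) is $\ell n$ times the average of $q_K(z)-p$ over $K$. Hence
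$$F_Z(p)\le\Big(\frac{\ell n}{p(1-p)}\Big)^2\max_K\mathbb E\big(q_K(Z)-p\big)^2.\tag{10}$$

Let $D_2$ be the binary divergence in nats. Any law on $kn$ bits with mean weight $knq$ has divergence at least $knD_2(q\|p)$ from $P_{V_K}$. This follows from superadditivity under a product reference law and from convexity. Therefore $\mathbb E\,D_2(q_K(Z)\|p)\le\varepsilon/(kn)$.

Put $\eta=n^{-1/4}$. For $|q-p|\le\eta$, Taylor's theorem gives $(q-p)^2\le2(p(1-p)+\eta)D_2(q\|p)$.

Now let $A=\{q_K(Z)>p+\eta\}$, and suppose $\mathbb P(A)>0$. Given $A$, the mean weight of $V_K$ exceeds $kn(p+\eta)$. By Pinsker's inequality,
$$\ln\frac1{\mathbb P(A)}\ge D(P_{V_K|A}\|P_{V_K})\ge2kn\eta^2 .$$
The same holds for $\{q_K(Z)<p-\eta\}$. Thus
$$\mathbb E\big(q_K(Z)-p\big)^2\le\frac{2(p(1-p)+\eta)\,\varepsilon}{kn}+2e^{-2k\sqrt n},$$
and (10) gives the claim. ∎

### B. Eve's View Locates the Entropy

The law of $X_W$ given $T$ does not depend on $p$. So neither does the statistic
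$$L_W=-\log Q_W(X_W),\qquad Q_W(z)=\frac1{\ell n+1}\sum_{t=0}^{\ell n}\mathbb P(X_W=z\mid T=t).$$
For random variables $A$ and $A'$, write $A\lesssim A'$ if
$$\lim_{c\to\infty}\ \limsup_n\ \sup_{p\in\mathcal P}\ \mathbb P_p(A>A'+c\sqrt n)=0 .$$
Finitely many such relations can be chained and added.

**Lemma 4.** Every reliable code satisfies $N\gtrsim\ell nh(p)$. If also $\varepsilon\to0$ or $\tau\to0$, then the following hold.

(a) $L_W\lesssim wnh(p)+d$ for every $W$.

(b) The average of $L_W$ over all $W$ is $\gtrsim wnh(p)$.

(c) If the seed is private and $k\le w$, then $L_W\gtrsim wnh(p)$ for every $W$.

(d) $L_W\lesssim\sum_{i\in W}\big(|X_i|+2\log(|X_i|+2)\big)$ for every $W$.

*Proof:* Write $\imath(A|B)=-\log\mathbb P_p(A|B)$, evaluated at the realized values. It obeys the chain rule exactly. By Chebyshev's inequality, $|S|nh(p)\lesssim\imath(V_S)\lesssim|S|nh(p)$ for every set $S$ of messages. For any conditional sub-probability $Q$,
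$$\mathbb P\big(\imath(A|B)>-\log Q(A|B)+t\big)\le2^{-t}.\tag{11}$$

We use (11) with four choices of $Q$.

- Dropping a conditioning variable gives $\imath(A|B,C)\lesssim\imath(A|B)$.
- The choice $Q_W$ gives $\imath(X_W)\lesssim L_W$. Conversely, $\mathbb P_p(X_W=z)\le(\ell n+1)Q_W(z)$ gives $L_W\lesssim\imath(X_W)$. So we may replace $L_W$ by $\imath(X_W)$.
- The product of the weights $2^{-|x_i|}(|x_i|+2)^{-2}$ gives (d). It also gives $\imath(X)\lesssim N+2\ell\log(N+2)$.
- The point mass at Bob's estimate gives $\imath(V|X,R)\lesssim0$. For a private seed it gives $\imath(V|X)\lesssim0$.

Since $X$ is a function of $(V,R)$,
$$\ell nh(p)\lesssim\imath(V|R)=\imath(X|R)+\imath(V|X,R)\lesssim\imath(X).\tag{12}$$
This proves $N\gtrsim\ell nh(p)$, because either $N>\ell n$ or $\log(N+2)=O(\log n)$.

Now assume $\varepsilon\to0$ or $\tau\to0$. Then the TV distance between $P_{V_KX_W}$ and $P_{V_K}P_{X_W}$ tends to zero. The event on which the first exceeds twice the second has probability at most twice this distance. Hence, for all $K$ and $W$,
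$$\imath(X_W)\lesssim\imath(X_W|V_K),\qquad\imath(V_K)\lesssim\imath(V_K|X_W).\tag{13}$$

(a) Given $V_K$, the pair $(V_{K^c},R)$ determines $X_W$. So $\imath(X_W|V_K)\le\imath(V_{K^c})+d$. Now use (13) and $|K^c|=w$.

(b) Let $c_j=\imath(X_j|X_1,\dots,X_{j-1})$. Dropping conditioning variables gives $\sum_{j\in W}c_j\lesssim\imath(X_W)$. The average of the left side over $W$ is $(w/\ell)\,\imath(X)$. Now use (12).

(c) Let $S$ be any set of $k$ links. Its complement has $w$ links, so (13) gives
$$knh(p)\lesssim\imath(V_K|X_{S^c})\le\imath(V,X_S|X_{S^c})=\imath(X_S|X_{S^c})+\imath(V|X)\lesssim\imath(X_S|X_{S^c}).$$
For $j\in W$ let $c'_j=\imath(X_j|X_{W\cap\{1,\dots,j-1\}})$, so that $\sum_{j\in W}c'_j=\imath(X_W)$. For $S\subseteq W$, expand $\imath(X_S|X_{S^c})$ by the chain rule in increasing order and drop conditioning variables. This gives $\imath(X_S|X_{S^c})\lesssim\sum_{j\in S}c'_j$. Averaging over the $k$-subsets $S$ of $W$ yields $knh(p)\lesssim(k/w)\,\imath(X_W)$. ∎

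Put $B=\binom\ell w$. Parts (a) and (b) imply, for any seed and any $k,w$, that
$$L_W\gtrsim wnh(p)-(B-1)d\quad\text{for every }W.\tag{14}$$

### C. Converse of Theorem 1

Let $P^W_p$ be the law of $X_W$. We first show that, under the hypotheses of Lemma 4, the condition
$$\max_W\ \max_{p,p'\in\mathcal P}\mathrm{TV}(P^W_p,P^W_{p'})\to0\tag{15}$$
implies (4).

By Lemma 4(a), the event
$$A_W=\{L_W\le wnh_-+d+n^{2/3}\}$$
has probability tending to one under $p_-$. It depends only on $X_W$, so by (15) the same holds under $p_+$, for every $W$. Lemma 4(b) at $p_+$ now gives $d\ge w\Delta n-2n^{2/3}$.

Next, (15) implies that $\mathbb E_p\min(|X_i|,\ell n)$ varies by $o(n)$ over $\mathcal P$. The sum of these minima is at least $\min(N,\ell n)$. Under $p_+$, the latter is at least $\ell nh_+-n^{2/3}$ with probability tending to one. This proves the second bound in (4).

It remains to bound the distances. The map $p\mapsto\sqrt{P_p^W}$ is a curve on a unit sphere, with speed $\frac12\sqrt{F_{X_W}(p)}$. When $n\varepsilon$ is bounded, Lemma 3 bounds its length by
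$$\vartheta=\frac{\ell\Lambda}2\sqrt{\frac{2n\varepsilon}k}+o(1)=\frac\pi2\sqrt{\frac{n\varepsilon}\kappa}+o(1).$$
If $\vartheta\le\pi/2$, any two points of the curve have inner product at least $\cos\vartheta$. Since $\mathrm{TV}(P,P')^2\le1-\langle\sqrt P,\sqrt{P'}\rangle^2$, all the distances in (15) are at most $\sin\vartheta$.

If $n\varepsilon\to0$, this gives (15) and proves part 1).

If $\limsup n\varepsilon<\kappa$, then $\sin\vartheta$ stays bounded away from one. So the probability of $A_W$ under $p_+$ stays bounded away from zero. For a private seed and $k\le w$, Lemma 4(c) at $p_+$ again gives $d\ge w\Delta n-2n^{2/3}$. ∎

### D. Converse of Theorem 2

The next lemma uses the integration by parts of the van Trees inequality [20]. Put $\theta=nh(p)/s$.

**Lemma 5.** For each $\gamma>0$ there is a sequence of priors on $\mathcal P$ with the following property. Suppose $I_p(V_K;Z)\le\varepsilon_n$ for all $p$ and $K$, and let $g$ be any real function. If $p$ is drawn from the prior, then $Y=g(Z)-\theta$ satisfies $J(Y)\le1+\gamma+o(1)$.

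*Proof:* Let $p^*$ maximize $\sigma(p)$. The range of $\theta$ has length $n\Delta/s\to\infty$. Inside it, choose an interval of length $2\pi/\sqrt\gamma$ that contains $nh(p^*)/s$. Give $\theta$ the squared-sine density $\omega$ on this interval, so that $J(\theta)=\gamma$.

On this interval $p\to p^*$ uniformly, because $s=o(n)$. By Lemma 3, the Fisher information of $Z$ about $\theta$ is
$$F_Z(p)\Big(\frac s{nh'(p)}\Big)^2\le(1+o(1))\frac{\sigma^2}{\sigma(p)^2}+o(1)=1+o(1).$$

Let $\Sigma=\partial_\theta\ln\big(\omega(\theta)P_\theta(Z)\big)$. The score of $Z$ has mean zero given $\theta$, so $\mathbb E\Sigma^2\le\gamma+1+o(1)$. Since $\omega$ vanishes at the endpoints, integration by parts in $\theta$ gives $\mathbb E\varphi'(Y)=\mathbb E[\varphi(Y)\Sigma]$. Hence $\mathbb E[2\varphi'(Y)-\varphi(Y)^2]\le\mathbb E\Sigma^2$, and (1) applies. ∎

Consider a code as in Theorem 2, part 1). If $a=\mu=\infty$, then $J^*=0$ and there is nothing to prove. Otherwise draw $p$ from the prior of Lemma 5 and put
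$$Y_W=\frac{L_W-wnh(p)}{ws}.$$
Lemma 4 is uniform in $p$, so it holds under the prior. Since $\sqrt n=o(s)$, parts (a) and (c) give
$$-o_{\mathbb P}(1)\le Y_W\le a+o_{\mathbb P}(1).$$
If $\mu<\infty$, then $\rho=o(n)$, so $N\le2\ell n$ with probability tending to one. Part (d) then gives
$$\frac1B\sum_WY_W\le\frac{(N-\ell nh(p))^+}{\ell s}+o_{\mathbb P}(1).$$
The first term on the right has mean at most $\mu+o(1)$.

At least one of $a,\mu$ is finite, so the vector $(Y_W)_W$ is tight. Let $(U_W)_W$ be a subsequential limit in distribution. Then $0\le U_W\le a$. By Fatou's lemma $\frac1B\sum_W\mathbb EU_W\le\mu$, so some $W$ has $\mathbb EU_W\le\mu$. Lemma 5 and lower semicontinuity give $J(U_W)\le1+\gamma$. Since $\gamma$ is arbitrary, $J^*(a,\mu)\le1$.

For part 2), suppose that $d/(ws)\le a$ along a subsequence, for some finite $a>0$. Use (14) in place of Lemma 4(c). The limit $U_W$ then lies in $[-(B-1)a,\,a]$, an interval of length $Ba$. By (2), $4\pi^2/(Ba)^2\le1+\gamma$, and so $a\ge2\pi/B$. ∎

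### E. Converse of Theorem 3

Let $S$ be a set of at most $k$ messages. The law of $X_W$ given $V_S=v_S$ is a mixture of laws given $V_K=v_K$, for any $K\supseteq S$. It is therefore within $\tau_n$ of $P_p^W$. By (9), every set $A$ satisfies
$$|\partial_pP^W_p(A)|=\Big|\sum_i\frac{\mathbb E\big[(\mathbb P(X_W\in A|V_i)-P^W_p(A))(T_i-np)\big]}{p(1-p)}\Big|\le\frac{\ell\tau_n\sqrt n}{\sqrt{p(1-p)}} .$$
Hence, for a constant $c_2$,
$$\mathrm{TV}(P^W_p,P^W_{p'})\le c_2\tau_n\sqrt n\,|p-p'|.\tag{16}$$

For part 1), if $\tau_n\sqrt n\to0$, then (16) gives (15). Suppose instead that $k\ge w$. Feed the encoder with $V_K$ drawn under $p'$ and $V_{K^c}$ drawn under $p$. Conditioning on $V_K$ shows that the resulting law of $X_W$ is within $\tau_n$ of $P_p^W$. Conditioning on $V_{K^c}$, which consists of $w\le k$ messages, shows that it is within $\tau_n$ of $P^W_{p'}$. So (15) holds again. In both cases (4) follows, by Sec. IX-C.

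For part 2), let $p'=p_-+1/(2c_2\tau_n\sqrt n)$, which lies in $\mathcal P$ for large $n$. Choose $c_3$ so that, for large $n$, each of the following has probability at least $0.9$:

- under $p_-$, the event $L_W\le wnh_-+d+c_3\sqrt n$, by Lemma 4(a);
- under $p'$, the event $L_W\ge wnh(p')-(B-1)d-c_3\sqrt n$, by (14).

By (16), the first event has probability at least $0.4$ under $p'$, so the two events intersect. Therefore
$$Bd\ge wn\big(h(p')-h_-\big)-2c_3\sqrt n=\Omega(\sqrt n/\tau_n).\qquad∎$$

## X. Length Leakage against Crypto-Eve (Proof of Theorem 4)

For part 1), suppose that $\rho/(\ell s)\le\mu$ along a subsequence, for some finite $\mu>0$. Apply Lemma 5 with $Z=N$ and $Y=(N-\ell nh(p))/(\ell s)$. The first statement of Lemma 4 uses only reliability, and it gives $Y\ge-o_{\mathbb P}(1)$. Also $\mathbb EY^+\le\mu$. So $Y$ has a subsequential limit $U\ge0$ with $\mathbb EU\le\mu$ and $J(U)\le1+\gamma$. Letting $\gamma\to0$ and using (2) gives $\mu\ge4(\alpha/3)^{3/2}$, which is the claim.

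For part 2), put $x=\ell n(h_+-\gamma/2)$. By Lemma 4, $\mathbb P_{p_+}(N>x)\to1$. By Markov's inequality, at the minimizing parameter this probability is at most $(h_+-\gamma)/(h_+-\gamma/2)<1$. So its derivative is $\Omega(1)$ at some $p\in\mathcal P$. By (9),
$$p(1-p)\,\partial_p\mathbb P_p(N>x)=\sum_{i=1}^\ell\sum_{t=0}^{n-1}\operatorname{Cov}_p\big(\mathbf 1\{N>x\},\mathbf 1\{T_i>t\}\big).$$
One of these $\ell n$ covariances is therefore $\Omega(1/n)$. ∎

## XI. Conclusions and Future Work

For a known source, individual security allows the entropy rate, a sub-linear seed and negligible leakage at once. When a Bernoulli parameter is known only to lie in an interval and $k+w=\ell$, negligible leakage rules out both of the others. For a private seed, $k\le w$ and leakage $1/n\ll\varepsilon\ll1$, the single condition $J^*(a,\mu)\le1$ describes the whole asymptotic trade-off.

Several cases are not settled here. They include the exact seed rate for leakage $\kappa'/n$ with $\kappa'>\kappa$, the exact seed constant in Theorem 2 for a shared seed or for $k>w$, and the constant in Theorem 3. Larger alphabets and sources with memory are also left for future work.
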